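\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\Plin}{\mathcal{P}_{\mathrm{lin}}}
\newcommand{\Pfin}{\mathcal{P}_{\mathrm{fin}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\cell}{cell}

\title{The Cost of Exact Power One in Classifier-Based Sequential Tests\\ of Linearly Separable Distributions}
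\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential tests that see a data stream only through the labels of a classifier, trained on $N$ offline samples from each of two unknown distributions on $\R^d$, $d\ge2$. Hsu and Shekhar obtain level $\alpha$, power one and an expected stopping time of $O(\log(1/\alpha))$, conditionally on successful training. We ask what is possible when level and power must hold unconditionally and uniformly. No such test exists if the classes are allowed to overlap, so we assume perfect linear separability and allow an arbitrary classifier with $k$ labels.

Fix $d$ and let $q=\lfloor d/2\rfloor$. With two labels, the minimax expected stopping time is at least $\alpha^{-q}/(q+1)$ for every $N$, and this order is attained once $N\gtrsim\alpha^{-1}\log(2/\alpha)$. For such $N$, a third label reduces it to at most $1+\alpha$. The smallest $N$ that permits a uniformly bounded expected stopping time is $\Theta(\alpha^{-1/(k-1)})$ for $2\le k\le q+1$. With $q+2$ labels, a constant $N$ gives a test that never errs and stops in constant expected time.
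\end{abstract}

\section{Introduction}

A sequential test of level $\alpha$ and power one \cite{DR} stops with probability at most $\alpha$ under the null and with probability one under the alternative. Hsu and Shekhar \cite{HS} study such tests when each hypothesis is known only through $N$ offline samples. Their procedure trains a classifier on these samples and then monitors the labels that it assigns to the stream. Suppose that the trained classifier is \emph{separable}, meaning that each distribution receives its own label more often than any other. Their test then has level $\alpha$, power one and expected stopping time $O(\log(1/\alpha))$.

Training can fail, however, and the converse results in \cite{HS} concern a stronger requirement, in which the probabilities include the randomness of the offline data. Under that requirement they prove a lower bound of order $\log(1/\alpha)$ on $N$, and an exponentially decaying lower bound on the minimax tail probability of the stopping time. These bounds leave open whether the logarithmic guarantees can be made unconditional.

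We answer this question for two linearly separable distributions on $\R^d$, $d\ge2$. With one label per hypothesis, as in \cite{HS}, the answer is no: both logarithms become powers of $1/\alpha$. With more labels than hypotheses the costs fall, and at $\lfloor d/2\rfloor+2$ labels they no longer depend on $\alpha$. Table~\ref{tab} gives the orders. For example, when $d=10$ and $\alpha=0.01$, every valid two-label test has worst-case expected stopping time above $10^9$, however large $N$ is. With three labels and enough offline data, that time is at most $1.01$.

\begin{table}[t]
\centering
\begin{tabular}{ccc}
\toprule
Number of labels & Smallest $N$ allowing a bounded & Minimax expected stopping time\\
 & expected stopping time & when $N\ge C\alpha^{-1}\log(2/\alpha)$\\
\midrule
$k=2$ & $\Theta(\alpha^{-1})$ & $\Theta(\alpha^{-q})$\\
$3\le k\le q+1$ & $\Theta(\alpha^{-1/(k-1)})$ & at most $1+\alpha$\\
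$k\ge q+2$ & $\Theta(1)$, even for $\alpha=0$ & at most $1+\alpha$\\
\bottomrule
\end{tabular}
\caption{Tests with unconditional level $\alpha$ and power exactly one over all linearly separable pairs on $\R^d$. Here $q=\lfloor d/2\rfloor\ge1$, and constants depend on $d$.}
\label{tab}
\end{table}

Testing from training sequences is treated by Gutman \cite{Gut} and, sequentially, by Haghifam, Tan and Khisti \cite{HTK}. When errors of both types are allowed, Gerber, Han and Polyanskiy \cite{GHP} show that binary classifiers give nearly minimax tests in several nonparametric models. Our results show that binary labels are far from optimal when the power must equal one. Ramdas \cite{Ram} characterizes the existence of power-one tests for specified i.i.d.\ hypotheses and a directly observed stream. Kuang and Xia \cite{KX} show that a fixed calibration sample in general rules out power one in distribution-free monitoring. We know of no earlier bounds on unconditional power-one tests in terms of the number of labels.

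Our tests build regions that probably carry no null mass. This is related to reliable learning \cite{RS}, where a learner may abstain but must never err. For halfspaces that model is known to be expensive \cite{HKL}, and membership queries make learning with one-sided error possible \cite{HMVZ}. Those works aim to classify most points correctly. Here a small region is enough, but its mass under the alternative must be positive for almost every training set.

Several of our tools come from discrete geometry. We combine Matou\v{s}ek's shallow cuttings \cite{Mat} with the reweighting method of \cite{CW,Mat}, run online over the offline sample. Our certificate lemma is a variant of the halfspace containers of Braverman, Kol, Moran and Saxena \cite{BKMS}. The test with $q+2$ labels is inspired by a theorem of B\'ar\'any, Schmerl, Sidney and Urrutia \cite{BSSU}, in which about $d/2$ chosen points force every ball containing them to contain many others. The lower bound on $N$ starts from a Ramsey-type reduction to order-based procedures, as in \cite{MSM,DKL}.

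\paragraph{Organization}
Section~\ref{sec:form} defines the tests and the performance measures. Section~\ref{sec:main} states the results for linear separation. Section~\ref{sec:ext} shows that bounded VC dimension alone gives no comparable two-label guarantee. The appendices contain the remaining proofs.

\section{Problem Formulation}\label{sec:form}

Throughout, $d\ge2$ and $q=\lfloor d/2\rfloor$. The positive constants $c,C,C_0,C_1$ depend only on $d$, and $c,C$ may change from line to line.

Let $\bP=(P_0,P_1)$ be an unknown pair of Borel distributions on $\R^d$. The offline data are two independent samples $T^N_0\sim P_0^{\otimes N}$ and $T^N_1\sim P_1^{\otimes N}$. Independently, the stream $X_1,X_2,\ldots$ is i.i.d.\ from $P_\theta$, and we test $H_0:\theta=0$ against $H_1:\theta=1$. This is the case $L=1$ of \cite{HS}. We work with the family
\[
\Plin=\{\bP:\ P_1(H^*)=1\text{ and }P_0(H^*)=0\text{ for some open or closed halfspace }H^*\},
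\]
and write $\Pfin$ for its finitely supported members. Our lower bounds for $\Plin$ use only pairs in $\Pfin$.

A \emph{$k$-label test} $\pi$ receives $\omega=(T_0^N,T_1^N,U)$, where $U$ is an independent random seed. From $\omega$ it measurably computes a classifier $g:\R^d\to\{0,\ldots,k-1\}$ and a stopping rule $R$, which is a set of finite label strings. It rejects the null at time
\[
\tau=\inf\{n\ge1:\ (g(X_1),\ldots,g(X_n))\in R\}.
\]
Thus the stopping rule may use all of the offline data, but it sees the stream only through the fixed function $g$. Unlike \cite{HS}, we do not confine $g$ to a prescribed family.

Let $\PP_{\bP,\theta}$ and $\EE_{\bP,\theta}$ refer to the joint law of $\omega$ and the stream. Following \cite[Section 3.2.2]{HS}, let $\Pi^{k,N}_\alpha$ be the class of $k$-label tests such that
\[
\PP_{\bP,0}(\tau<\infty)\le\alpha\quad\text{and}\quad\PP_{\bP,1}(\tau<\infty)=1\qquad\text{for all }\bP\in\Plin .
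\]
We study three quantities:
\begin{align*}
\mathsf T_k(N,\alpha)&=\inf_{\pi\in\Pi^{k,N}_\alpha}\ \sup_{\bP\in\Plin}\EE_{\bP,1}[\tau],\qquad
\Psi_{N,\alpha}(n)=\inf_{\pi\in\Pi^{2,N}_\alpha}\ \sup_{\bP\in\Plin}\PP_{\bP,1}(\tau>n),\\
\mathsf N_k(\alpha)&=\min\{N\ge1:\ \mathsf T_k(N,\alpha)<\infty\}.
\end{align*}
For an empty test class, $\mathsf T_k=\infty$ and $\Psi_{N,\alpha}=1$. The quantity $\Psi_{N,\alpha}$ is the minimax error of \cite{HS}, taken over $\Plin$ and over arbitrary binary classifiers.

\section{Main Results}\label{sec:main}

We first explain why we assume perfect separation and allow nonlinear classifiers.

\begin{proposition}[Two empty test classes]\label{prop:empty}
Let $N\ge1$ and $\alpha<1$.
\begin{enumerate}
\item[(a)] Let $\eta\in(0,1/2)$. No test, even one that observes the raw stream, has level $\alpha$ and power one on all pairs for which some halfspace $H$ has $P_1(H)\ge1-\eta$ and $P_0(H)\le\eta$.
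\item[(b)] No test in $\Pi^{2,N}_\alpha$ uses only linear classifiers, that is, constants and indicators of halfspaces.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Part (a) is elementary. It is the swapping argument of \cite[Proposition 3.10]{HS}, with absolute continuity in place of data processing. It shows that the uniformly achievable class $\Pi_\alpha(\mathcal P_{\mathrm{sep}})$ of \cite{HS} is empty for binary linear classifiers.

\subsection{The optimal stopping time}

\begin{theorem}[Two labels]\label{thm:two}
Let $\alpha\in(0,1)$ and $n\ge1$.
\begin{enumerate}
\item[(i)] For every $N\ge1$,
\[
\Psi_{N,\alpha}(n)\ge1-\alpha n^{1/q}\qquad\text{and}\qquad\mathsf T_2(N,\alpha)\ge\frac{\alpha^{-q}}{q+1}.
\]
\item[(ii)] If $N\ge C\alpha^{-1}\log(2/\alpha)$, then
\[
\Psi_{N,\alpha}(n)\le1-c\min\{1,\alpha n^{1/q}\}\qquad\text{and}\qquad\mathsf T_2(N,\alpha)\le C\alpha^{-q}.
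\]
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:lower} and part (ii) in Appendix~\ref{app:upper}. The idea of (i) is as follows. If an alternative consistent with the offline data can produce both labels, then it can produce them at any frequency. Power one then forces the test to stop on every mixed label stream. To keep its level, the test must place one label on a region that has no null mass at all. On a product of $q$ parabolas, the null can put a little mass on any coordinate slice. A region that meets a fraction $\rho$ of the slices has mass at most $\rho^q$, which gives the exponent.

A third label lets the test run an ordinary classifier alongside this slow region. The region then matters only when the ordinary classifier fails.

\begin{proposition}[Three labels]\label{prop:three}
If $\alpha\in(0,1)$, $k\ge3$ and $N\ge C\alpha^{-1}\log(2/\alpha)$, then $\mathsf T_k(N,\alpha)\le1+\alpha$.
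\end{proposition}

This is also proved in Appendix~\ref{app:upper}.

\subsection{The size of the offline dataset}

Further labels reduce the amount of offline data that is needed, up to a threshold set by the dimension.

\begin{theorem}[Offline sample size]\label{thm:N}\leavevmode
\begin{enumerate}
\item[(i)] If $2\le k\le q+1$ and $\alpha\in(0,1)$, then
\[
\alpha^{-1/(k-1)}-1\ \le\ \mathsf N_k(\alpha)\ \le\ C\alpha^{-1/(k-1)}.
\]
\item[(ii)] If $k\ge q+2$ and $N\ge C$, then $\mathsf T_k(N,0)\le C$. That is, some test almost surely never stops under the null and has uniformly bounded expected stopping time under the alternative.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:Nupper}. Those tests give their own labels to at most $k-1$ small cells and stop once every cell has been visited. A false alarm then requires null mass in all of the cells. We show that $q+1$ cells can be chosen so that this is impossible. The lower bound, proved in Appendix~\ref{app:Nlower}, shows that no other use of the labels does better in order. It covers stopping rules that depend on the label frequencies in an arbitrary way.

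\begin{remark}[Exactness of the power]
The lower bounds need the power to be exactly one. By Fact~\ref{fact:net}, $O(\log(2/\delta))$ offline samples give a linear classifier with error at most $1/4$ on each class, with probability $1-\delta$. On that event the test of \cite{HS} has expected stopping time $O(\log(2/\alpha))$. Overall it has level $\alpha+\delta$ and power at least $1-\delta$. Our theorems measure the cost of removing this $\delta$.
\end{remark}

\section{Extension to Other Classifier Families}\label{sec:ext}

In \cite{HS}, the training requirement is governed by the VC dimension of the classifier family. For unconditional two-label tests, the VC dimension does not control the stopping time.

\begin{proposition}\label{prop:vc}
There is a family $\mathcal G$ of VC dimension $2$ on a countable domain with the following property. Suppose that a two-label test has level $\alpha$ and power one on all finitely supported pairs that are perfectly separated by a member of $\mathcal G$. Then, whatever $N$ is, the supremum of $\PP_{\bP,1}(\tau>n)$ over these pairs is at least $1-\alpha$ for every $n$.
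\end{proposition}

\begin{proof}
Let $B^*$ be the disjoint union of the planes $\mathbb F_p^2$ over all primes $p$, and take the domain $\mathbb N\sqcup B^*$. Let $\mathcal G$ consist of the indicators of the sets $B^*\triangle E$, where $E$ is empty, a single point of $\mathbb N$, or a line in one of the planes. Two distinct sets $E$ share at most one point, so no three points are shattered. Two points of a plane are shattered, so the VC dimension is $2$.

Apply Lemma~\ref{lem:slices} with $M=p>N$, $A=\{1,\ldots,p\}$, $B=\mathbb F_p^2$ and $\mathcal E$ the lines of $B$. If $S\subseteq B$ has density $v$, a uniformly random line meets $S$ in a number of points with mean $vp$ and variance at most $vp$. By Chebyshev's inequality, the fraction $\rho$ of lines meeting $S$ satisfies $v(1-\rho)\le1/p$. Hence $\min\{1,nv\}\le\rho+n/p$. The lemma gives $\PP_{\bP^\circ,1}(\tau\le n)\le\alpha+((n+1)N+n)/p$, and we let $p\to\infty$.
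\end{proof}

\section{Conclusion and Future Work}

For linearly separable pairs in fixed dimension, we have determined the order in $\alpha$ of the minimal offline sample size for every number of labels. We have also determined the order of the minimax expected stopping time when $N\ge C\alpha^{-1}\log(2/\alpha)$. The logarithmic guarantees of \cite{HS} cannot be made unconditional with two labels, while $\lfloor d/2\rfloor+2$ labels remove the dependence on $\alpha$.

We do not know whether the two-label optimum can be attained with $N=O(1/\alpha)$, without the logarithm. The constants in our upper bounds grow quickly with $d$ and have not been optimized. It would also be of interest to find the combinatorial parameter that replaces $\lfloor d/2\rfloor$ for a general classifier family.

\appendix

\section{Additional Background}

\begin{fact}[$\epsilon$-nets \cite{BEHW}]\label{fact:net}
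Let $\epsilon,\delta\in(0,1/2]$, and draw at least $C\epsilon^{-1}\log(1/(\epsilon\delta))$ i.i.d.\ points from a distribution $P$ on $\R^d$. With probability at least $1-\delta$, every open or closed halfspace containing none of them has $P$-mass at most $\epsilon$.
\end{fact}

\begin{fact}[Shallow cuttings \cite{Mat}]\label{fact:cut}
Take $n$ nonvertical hyperplanes in general position in $\R^d$, and let $1\le r\le n$. The points with at most $n/r$ of the hyperplanes strictly below them can be covered by at most $Cr^q$ closed, possibly unbounded, $d$-dimensional simplices. The interior of each simplex meets at most $n/r$ of the hyperplanes.
\end{fact}

\begin{fact}[Upper bound theorem \cite{Sta}]\label{fact:ubt}
For $1\le e\le d$, a triangulated $(e-1)$-sphere with at most $m$ vertices has at most $Cm^{\lfloor e/2\rfloor}$ facets.
\end{fact}

\begin{fact}[Ryll-Nardzewski]\label{fact:RN}
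Let $\zeta$ be a random element of a standard Borel space, and let $Z_1,Z_2,\ldots$ take values in a finite set. Suppose that $(\zeta,Z_{i_1},Z_{i_2},\ldots)$ has the same law for all $i_1<i_2<\cdots$. Then the empirical distribution of the $Z_i$ converges almost surely to a pmf $\bp$, and given $(\zeta,\bp)$ the $Z_i$ are i.i.d.\ with pmf $\bp$.
\end{fact}

The last fact is \cite[Theorem 1.1]{Kal}, applied to the sequence $(\zeta,Z_i)_{i\ge1}$.

\section{Proofs of Proposition~\ref{prop:empty} and Theorem~\ref{thm:two}(i)}\label{app:lower}

Call a pair $(A,B)$ of finite sets \emph{separable} if some halfspace contains $B$ and misses $A$. The next two lemmas concern a two-label test that has level $\alpha$ and power one on all pairs of distributions supported on separable pairs of sets. They use no property of halfspaces, so they also hold with the family of Proposition~\ref{prop:vc} in place of halfspaces.

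\begin{lemma}\label{lem:imitate}
Let $(A,B)$ be separable, fix offline data $t\in A^N\times B^N$, and let $u\in(0,1)$. For almost every seed, if $g$ takes both values on $B$, then $R$ stops almost surely on i.i.d.\ Bernoulli$(u)$ labels.
\end{lemma}

\begin{proof}
Fix a nonconstant $f:B\to\{0,1\}$. Let $P_0$ be uniform on $A$, and let $P_1$ have support exactly $B$, with $P_1(f=1)=u$. Under this pair the offline data equal $t$ with positive probability. Power one therefore gives the conclusion for almost every seed for which $g|_B=f$. There are finitely many $f$.
\end{proof}

When the null is finitely supported, $P_0(g=1)$ has finitely many possible values. We may then apply the lemma to all of them at once.

\begin{lemma}\label{lem:slices}
Let $(A,B)$ be separable with $|A|=M>N$, and let $\mathcal E$ be a nonempty finite list of subsets of $B$, each of size $|B|/M$. Suppose that the pairs
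\[
(A\cup E,\ B\setminus E)\quad(E\in\mathcal E)\qquad\text{and}\qquad(A\setminus\{x\},\ B\cup\{x\})\quad(x\in A)
\]
are separable. Let $\bP^\circ$ be the pair of uniform distributions on $A$ and $B$, and draw $\omega$ under $\bP^\circ$. Let $A'=A\setminus T_0^N$, and let $y$ be the label of its first point in a fixed ordering of $A$. Put
\[
S=\{x\in B:g(x)\ne y\},\qquad v=|S|/|B|,
\]
and let $\rho$ be the fraction of the sets in $\mathcal E$ that meet $S$. Let $s\in\{0,1\}$ indicate whether $R$ stops by time $n$ on the string $y,y,\ldots$. Then
\begin{align}
\PP_{\bP^\circ,1}(\tau\le n)&\le\EE\big[s+(1-s)\min\{1,nv\}\big],\label{eq:alt}\\
\EE\big[s+(1-s)\rho\big]&\le\alpha+(n+1)N/M.\label{eq:null}
\end{align}
\end{lemma}

\begin{proof}
\emph{Under $H_1$.} If $s=0$, the test can stop by time $n$ only if one of $X_1,\ldots,X_n$ lies in $S$. This proves \eqref{eq:alt}.

\emph{Under $H_0$.} For $E\in\mathcal E$ and $\epsilon\in(0,1)$, consider the pair
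\[
P_0^E=(1-\epsilon)\,\mathrm{Unif}(A)+\epsilon\,\mathrm{Unif}(E),\qquad P_1^E=\mathrm{Unif}(B\setminus E).
\]
Let $h_E(\omega)$ be the probability, given $\omega$, that the test stops on a stream from $P_0^E$.

Suppose that $g$ is nonconstant on $A'\cup E$. Then $P_0^E(g=1)\in(0,1)$, and $g$ is nonconstant on $B\cup\{x\}$ for some $x\in A'$. The offline data lie in $(A\setminus\{x\})^N\times(B\cup\{x\})^N$, so Lemma~\ref{lem:imitate} gives $h_E(\omega)=1$ outside a null set. If instead $g$ is constant on $A'\cup E$, then $E$ misses $S$, and the first $n$ labels all equal $y$ with probability at least $1-nN/M$. In both cases, almost surely,
\[
h_E(\omega)\ge\max\{s,\mathbf 1_{E\cap S\ne\emptyset}\}-nN/M.
\]

Under $\bP^\circ$, the sample $T_1^N$ meets $E$ with probability at most $N/M$. Every other value of the offline data has probability under $(P_0^E,P_1^E)$ at least $(1-\epsilon)^N$ times its probability under $\bP^\circ$. The level condition thus gives
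\[
\alpha\ge(1-\epsilon)^N\big(\EE\max\{s,\mathbf 1_{E\cap S\ne\emptyset}\}-(n+1)N/M\big).
\]
Averaging over $E$ and letting $\epsilon\to0$ proves \eqref{eq:null}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}(i)}

We work in $\R^{2q}$, and append a zero coordinate if $d$ is odd. For $M>N$, write $[M]=\{1,\ldots,M\}$ and set
\begin{align*}
B&=\{(z_1,z_1^2,\ldots,z_q,z_q^2):z\in[M]^q\},\\
A&=\{(z,-z^2-M^2,\ldots,z,-z^2-M^2):z\in[M]\}.
\end{align*}
The sign of $x_2$ separates $A$ from $B$. Let $\mathcal E$ consist of the slices $E_{ij}=\{z_i=j\}\subset B$, for $i\in[q]$ and $j\in[M]$.

The affine function $x_{2i}-2jx_{2i-1}+j^2$ equals $(z_i-j)^2$ on $B$ and is negative on $A$. Hence $(A\cup E_{ij},B\setminus E_{ij})$ is separable. The affine function $x_2+2jx_1-j^2+M^2$ equals $-(z-j)^2$ on $A$ and is positive on $B$. Hence $(A\setminus\{x\},B\cup\{x\})$ is separable for every $x\in A$. So Lemma~\ref{lem:slices} applies.

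Let $\rho_i$ be the fraction of $j\in[M]$ for which $E_{ij}$ meets $S$. In the coordinates $z$, the set $S$ lies in the product of its projections. By the AM--GM inequality, $v\le\prod_i\rho_i\le\rho^q$. Therefore $\min\{1,nv\}\le(nv)^{1/q}\le n^{1/q}\rho$, and \eqref{eq:alt} and \eqref{eq:null} give
\[
\PP_{\bP^\circ,1}(\tau\le n)\le n^{1/q}\big(\alpha+(n+1)N/M\big)\qquad\text{for all }n\ge1.
\]
Letting $M\to\infty$ proves the bound on $\Psi_{N,\alpha}$. The pair $\bP^\circ$ does not depend on $n$, so Fatou's lemma also gives
\[
\liminf_{M\to\infty}\EE_{\bP^\circ,1}[\tau]\ge\sum_{n\ge0}(1-\alpha n^{1/q})_+\ge\int_0^{\alpha^{-q}}(1-\alpha x^{1/q})\,dx=\frac{\alpha^{-q}}{q+1}.
\]

\subsection{Proof of Proposition~\ref{prop:empty}}

Fix distinct points $a,b\in\R^d$.

\paragraph{Part (a).} Let $P=(1-\eta)\delta_a+\eta\delta_b$ and $Q=\eta\delta_a+(1-\eta)\delta_b$. Under both $\PP_{(P,Q),0}$ and $\PP_{(Q,P),1}$, the stream is i.i.d.\ from $P$ and the offline data have support $\{a,b\}^{2N}$. The two laws therefore have the same null sets. Power one under the second forces a false alarm with probability one under the first.

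\paragraph{Part (b).} Let $t$ be the offline data with $T_0^N=(a,\ldots,a)$ and $T_1^N=(b,\ldots,b)$, and consider the random linear classifier $g$ trained on $t$. By Fubini's theorem there is a direction $w$, not parallel to $b-a$, that is almost surely not parallel to the boundary of $g$ when $g$ is nonconstant. The sets $A=\{a,a\pm rw\}$ and $B=\{b,b\pm rw\}$ lie on distinct parallel lines, so they are separable. With probability tending to one as $r\to\infty$, either $g$ is constant on $\R^d$ or it takes both values on each of $A$ and $B$.

Take $P_1=\delta_b$ and $P_0=(1-\epsilon)\delta_a+\frac\epsilon2(\delta_{a+rw}+\delta_{a-rw})$. The offline data equal $t$ with probability $(1-\epsilon)^N$. If $g$ is constant, the two hypotheses give the same labels, so the test stops under the null. If $g$ takes both values on $A$ and on $B$, it stops under the null by Lemma~\ref{lem:imitate}. Letting $r\to\infty$ and $\epsilon\to0$ gives $\alpha\ge1$.

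\section{Proofs of Theorem~\ref{thm:two}(ii) and Proposition~\ref{prop:three}}\label{app:upper}

For an affinely independent set $Y$ of $e+1$ points, let $\cH_Y$ be the following family of at most $2d$ closed halfspaces, whose intersection is $\conv Y$.
\begin{itemize}
\item It contains $2(d-e)$ halfspaces with intersection $\aff Y$, chosen by a fixed measurable rule. When $e=0$, these are the $2d$ coordinate halfspaces through the point.
\item When $e\ge1$, it contains one halfspace for each facet of $\conv Y$, with normal parallel to $\aff Y$.
\end{itemize}
For a list $T$ of $m$ points, let $\cH(T)$ be the union of the families $\cH_Y$ over all nonempty affinely independent $Y\subseteq T$. Then $|\cH(T)|\le2dm^{d+1}$. We use two geometric lemmas, proved in Appendix~\ref{app:aux}.

\begin{lemma}[Certificates]\label{lem:cert}
Let $T=(y_1,\ldots,y_m)$ and $K=\conv T$. There is a list of at most $Cm^q$ pairs $(D,\cC)$ with the following properties.
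\begin{enumerate}
\item[(a)] In each pair, $D\subseteq[m]$ has at most $d(d+1)$ elements, and $\cC\subseteq\cH((y_i)_{i\in D})$ consists of at most $2d$ halfspaces, all containing $K$.
\item[(b)] Every open or closed halfspace containing $K$ contains $\bigcap\cC$ for some pair in the list.
\end{enumerate}
\end{lemma}

Given a finite family $\cF$ of closed halfspaces, write $V(S)=\{H\in\cF:S\not\subseteq H\}$ and $V(x)=V(\{x\})$.

\begin{lemma}[Shallow covers]\label{lem:cover}
Suppose that the members of $\cF$ have a common point and carry positive integer weights $w$ with total $W$. For every integer $r\ge1$, the points $x$ with $w(V(x))\le W/r$ can be covered by at most $C_0r^q$ sets $S$. Each is an intersection of members of $\cF$ and satisfies $w(V(S))\le2W/r$.
\end{lemma}

The next lemma constructs the region that the two-label test monitors.

\begin{lemma}[Safe region]\label{lem:safe}
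Let $\beta\in(0,1]$. From $C\beta^{-1}\log(2/\beta)$ samples of $P_1$ and a random seed, one can construct a set $S$ such that, whenever $H^*$ is a halfspace with $P_1(H^*)=1$,
\[
\PP(S\not\subseteq H^*)\le\beta\qquad\text{and}\qquad\EE[1/P_1(S)]\le C_1\beta^{-q}.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $r=\lceil(16d+9)/\beta\rceil$. Take a first sample $T$ of size $m=O(r\log r)$, large enough for Fact~\ref{fact:net} with $\epsilon=1/(4r)$ and $\delta=1/r$. Let $\cF$ consist of the members of $\cH(T)$ that contain $T$, each with initial weight one. Take $J=\lceil r\log_2(2dm^{d+1})\rceil$ further points $Y_1,\ldots,Y_J$. In total this uses $O(r\log r)$ points.

In round $j$, let $\Xi_j$ be the cover given by Lemma~\ref{lem:cover} for the current weights. Call the round \emph{successful} if $Y_j$ lies in a member of $\Xi_j$. In that case let $S_j$ be the first such member, and double the weight of every halfspace in $V(S_j)$. If fewer than $J/2$ rounds are successful, output $S=\R^d$. Otherwise output $S_j$ for a uniformly chosen successful round.

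\emph{Mass.} The cover $\Xi_j$ is fixed before $Y_j$ is drawn. So each member $S'$ becomes $S_j$ with conditional probability at most $P_1(S')$, and
\[
\EE\big[\mathbf 1_{\{j\text{ successful}\}}/P_1(S_j)\big]\le C_0r^q.
\]
Each successful round is selected with probability at most $2/J$. Hence $\EE[1/P_1(S)]\le1+2C_0r^q$.

\emph{Containment.} With probability at least $1-1/r$, every $H\in\cF$ has $P_1(H^c)\le1/(4r)$. On this event, Markov's inequality applied to $w(V(Y_j))$ shows that each round succeeds with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, fewer than $J/2$ rounds succeed with probability at most $e^{-J/8}\le8/r$.

The final total weight is at most $|\cF|(1+2/r)^J$. So the weight of any one halfspace is doubled at most $\log_2|\cF|+3J/r\le4J/r$ times. Almost surely $\conv T\subseteq H^*$, and Lemma~\ref{lem:cert} gives at most $2d$ members of $\cF$ whose intersection lies in $H^*$. Thus at most $8dJ/r$ of the sets $S_j$ fail to lie in $H^*$. Altogether,
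\[
\PP(S\not\subseteq H^*)\le\frac1r+\frac8r+\frac{16d}r\le\beta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}(ii)}

Let $\pi_\beta$ be the test that takes $g=\mathbf 1_S$, with $S$ from Lemma~\ref{lem:safe}, and stops at the first label $1$. For $\beta=1$ take $S=\R^d$. If $S\subseteq H^*$, then $P_0(S)=0$, so $\pi_\beta$ has level $\beta$. Under $H_1$ it has $\EE[\tau]=\EE[1/P_1(S)]\le C_1\beta^{-q}$, and hence power one. The choice $\beta=\alpha$ bounds $\mathsf T_2$.

For the tail bound, put $\beta=\min\{1,\max\{\alpha/2,(2C_1/n)^{1/q}\}\}$. Under $H_1$, the test $\pi_\beta$ stops by time $n$ with probability at least $1/2$. This is immediate if $\beta=1$, and follows from Markov's inequality otherwise. Run $\pi_\beta$ with probability $\alpha/(2\beta)$, and $\pi_{\alpha/2}$ otherwise. The mixture has level $\alpha$ and power one, and
\[
\PP_{\bP,1}(\tau\le n)\ge\alpha/(4\beta)\ge c\min\{1,\alpha n^{1/q}\}.
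\]

\subsection{Proof of Proposition~\ref{prop:three}}

Use half of the offline data to construct $S$ with $\beta=\alpha/2$. Let $\hat H$ be a halfspace that classifies the other half correctly. Put $\epsilon=c\alpha$ and $\delta=\epsilon^{q+1}$. By Fact~\ref{fact:net}, for the stated $N$, both $P_0(\hat H)$ and $\eta:=P_1(\hat H^c)$ are at most $\epsilon$ with probability at least $1-\delta$.

Let $g$ equal $2$ on $S$, $1$ on $\hat H\setminus S$, and $0$ elsewhere. Stop at the first label $2$, or at a label $1$ among the first $q+1$ observations. The level is at most $\alpha/2+\delta+(q+1)\epsilon$. Since $\eta$ and $S$ are independent,
\[
\EE_{\bP,1}[\tau]\le1+\sum_{j=1}^q\EE[\eta^j]+\EE[\eta^{q+1}]\,\EE[1/P_1(S)]\le1+q(\epsilon+\delta)+2\epsilon^{q+1}C_1(2/\alpha)^q.
\]
For small enough $c$, the level is at most $\alpha$ and this expectation is at most $1+\alpha$.

\subsection{Proofs of the Auxiliary Lemmas}\label{app:aux}

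\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $e=\dim K$. If $e=0$, take the single pair $(\{1\},\cH_{\{y_1\}})$. Now let $e\ge1$. For each nonempty proper face $F$ of $K$, choose a facet $F^+\supseteq F$. Let $Y_F$ consist of $e$ affinely independent vertices of $F^+$ and one vertex outside $F^+$. Then $\cH_{Y_F}$ contains a halfspace $\{\ell_F\ge0\}\supseteq K$ with $K\cap\{\ell_F=0\}=F^+$.

We list one pair for each flag $F_0\subset\cdots\subset F_{e-1}$ of faces with $\dim F_i=i$. The family $\cC$ consists of the $e$ halfspaces $\{\ell_{F_i}\ge0\}$ and the $2(d-e)$ members of $\cH_{Y_{F_0}}$ that cut out $\aff K$. The set $D$ contains one index for each point of $\bigcup_iY_{F_i}$. This gives (a).

For (b), let the halfspace be $\{\ell\ge0\}$ or $\{\ell>0\}$, and put $\mu=\min_K\ell$. The function $\ell-\mu$ is nonnegative on $K$, and its zero set in $K$ is a nonempty face $F$. If $F\ne K$, subtract the largest multiple of $\ell_F$ that keeps it nonnegative on $K$. The result vanishes on $F$ and at a vertex outside $F^+$, so it vanishes on a strictly larger face. Repeat until the function vanishes on $K$, and hence on $\aff K$. The proper faces encountered form a chain, which extends to a flag. On $\aff K$, the function $\ell-\mu$ is then a nonnegative combination of the $\ell_{F_i}$. So $\ell\ge\mu$ on $\bigcap\cC$, which proves (b).

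It remains to count flags. Take a pulling triangulation of the relative boundary of $K$; it subdivides every face and has no new vertices. For each flag of $K$, choose nested simplices $\sigma_i\subseteq F_i$ with $\dim\sigma_i=i$. These determine the flag, since $F_i=K\cap\aff\sigma_i$. By Fact~\ref{fact:ubt}, there are at most $e!\,Cm^q$ such chains.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Choose one representative $x$ for each of the finitely many sets $V(x)$ of weight at most $W/r$. Enlarge the halfspaces slightly, so that these sets do not change and no representative lies on a boundary. The enlarged halfspaces have a common interior point. Take such a point as the origin, chosen so that every representative has $x_d\ne0$. Each enlarged halfspace then has the form $\{\langle a_H,x\rangle\le1\}$.

We treat the representatives with $x_d>0$. The others are treated in the same way after a reflection. Put $\tilde x=(x_1,\ldots,x_{d-1},-1)/x_d$. This point lies strictly above the hyperplane
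\[
z_d=-a_{H,d}-\sum_{i<d}a_{H,i}z_i
\]
if $H\in V(x)$, and strictly below it otherwise. Replace this hyperplane by $r\,w(H)$ slightly perturbed copies, keeping these relations and putting all copies in general position. There are now $rW$ hyperplanes, and at most $W$ lie below each $\tilde x$. By Fact~\ref{fact:cut}, at most $Cr^q$ simplices cover the points $\tilde x$, and the interior of each meets at most $W$ hyperplanes.

Suppose that $\tilde x$ and $\tilde y$ lie in one simplex and $H\in V(y)\setminus V(x)$. Every copy of $H$ strictly separates them, so it meets the interior of the simplex. Hence the union $\mathcal B$ of the sets $V(y)$, over the representatives in this simplex, has weight at most $W/r+W/r$. Let $S$ be the intersection of the original halfspaces in $\cF\setminus\mathcal B$. Then $V(S)\subseteq\mathcal B$, and $S$ contains every point $x$ with $V(x)\subseteq\mathcal B$. These sets form the required cover.
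\end{proof}

\section{Proof of the Upper Bounds in Theorem~\ref{thm:N}}\label{app:Nupper}

Let $\cell_T(x)$ be the set of points that lie in exactly the same members of $\cH(T)$ as $x$. For fixed $T$, these cells partition $\R^d$. So if $T$ has $m$ points and $Y\sim P_1$ is independent of $T$, then
\begin{equation}\label{eq:cells}
\EE\big[1/P_1(\cell_T(Y))\big]\le\kappa_m:=2^{2dm^{d+1}}.
\end{equation}
Write $T_{-i}$ for $T=(y_1,\ldots,y_m)$ with its $i$th entry removed. For any pair $(D,\cC)$ from Lemma~\ref{lem:cert},
\begin{equation}\label{eq:loo}
i\notin D\quad\Longrightarrow\quad\cell_{T_{-i}}(y_i)\subseteq\textstyle\bigcap\cC,
\end{equation}
because $\cC\subseteq\cH(T_{-i})$ and every member of $\cC$ contains $y_i$.

Both tests below give distinct nonzero labels to some disjoint cells and label $0$ to all other points. They stop once every one of these cells has been visited. If some cell lies in $H^*$, they almost surely never stop under $H_0$. Under $H_1$, the conditional mean of $\tau$ is at most the sum of $1/P_1(S)$ over the cells $S$.

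\paragraph{Part (i).} Consider $m+1$ i.i.d.\ points from $P_1$. By \eqref{eq:loo} and Lemma~\ref{lem:cert}, all but at most $d(d+1)$ of their leave-one-out cells lie in $H^*$. By exchangeability, a sample $T$ of size $m$ and a fresh point $Y$ satisfy
\[
\PP(\cell_T(Y)\not\subseteq H^*)\le d(d+1)/(m+1).
\]
Take $k-1$ independent copies $(T^{(j)},Y_j)$ with $m=\lceil d(d+1)\alpha^{-1/(k-1)}\rceil$, and let $T$ be the concatenation of the $T^{(j)}$. Use the cells $\cell_T(Y_j)$, any two of which are equal or disjoint. Since $\cell_T(Y_j)\subseteq\cell_{T^{(j)}}(Y_j)$, the level is at most $(d(d+1)/(m+1))^{k-1}\le\alpha$. By \eqref{eq:cells}, the expected stopping time is at most $(k-1)\kappa_{(k-1)m}$. The test uses $(k-1)(m+1)\le C\alpha^{-1/(k-1)}$ offline points.

\paragraph{Part (ii).} Use the first $m$ points $T=(y_1,\ldots,y_m)$ of $T_1^N$, where $m$ depends only on $d$, and put $S_i=\cell_{T_{-i}}(y_i)$. We choose an index set $I$ with $|I|\le q+1$ and use the cells $S_i$, $i\in I$.

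If $y_i=y_j$ for some $i\ne j$, then $S_i=\{y_i\}\subseteq H^*$, and we take $I=\{i\}$. Otherwise, order the points lexicographically. If $y_l$ lies strictly between $y_i$ and $y_j$, the coordinate halfspaces through $y_l$ force $S_i$ and $S_j$ to lie on opposite lexicographic sides of $y_l$. So only the cells of consecutive points can intersect.

At most $m^q$ of the $(q+1)$-subsets of $[m]$ contain the indices of two consecutive points. At most $2^{d(d+1)}Cm^q$ of them are contained in a set $D$ from Lemma~\ref{lem:cert}. For large enough $m$, these two counts add up to less than $\binom m{q+1}$. Choose $I$ of neither kind. Its cells are disjoint, and by \eqref{eq:loo} every halfspace containing $T$ contains one of them. The test therefore has level $0$ and uses at most $q+2$ labels. Finally, \eqref{eq:cells} gives
\[
\EE_{\bP,1}[\tau]\le\sum_{i=1}^m\EE[1/P_1(S_i)]\le m\kappa_{m-1}.
\]

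\section{Proof of the Lower Bound in Theorem~\ref{thm:N}(i)}\label{app:Nlower}

Let $2\le k\le q+1$. Consider a $k$-label test that has level $\alpha$ on $\Pfin$ and satisfies
\[
\beta_n:=\sup_{\bP\in\Pfin}\PP_{\bP,1}(\tau>n)\to0.
\]
By Markov's inequality, this holds when the expected stopping time is uniformly bounded. We prove that
\begin{equation}\label{eq:goal}
\alpha\ge\binom{N+k-1}{k-1}^{-1}\ge(N+1)^{-(k-1)},
\end{equation}
which gives the claim. We may assume that the test first shuffles each offline sample uniformly at random, since this does not change its performance. For a rule $R$ and a pmf $\bp$ on the labels, let $\st_n(R,\bp)$ be the probability that $R$ stops by time $n$ on i.i.d.\ labels with pmf $\bp$. Put $\st=\lim_n\st_n$.

\paragraph{Step 1: Two curves.}
For $s\in[0,1]$, define points of $\R^{2q}$ by
\[
\gamma_0(s)=(s,\ldots,s^{2q-1},-1-s^{2q}),\qquad\gamma_1(s)=(s,\ldots,s^{2q-1},1+s^{2q}).
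\]
Let $f$ be a monic polynomial of degree $2q$ with all its roots in $[0,1]$. There is an affine function $\ell$ with $\ell(\gamma_1(s))=f(s)$. Since $|f|\le1$ on $[0,1]$, we have $\ell(\gamma_0(s))=f(s)-2-2s^{2q}<0$. Given at most $q$ disjoint open intervals in $[0,1]$, place roots at their endpoints and put any remaining roots at $0$. The halfspace $\{\ell<0\}$ then contains all of $\gamma_0$ and meets $\gamma_1$ in exactly the corresponding arcs. By reflection, the same holds with the curves exchanged.

\paragraph{Step 2: An order-invariant limit.}
Let $\Lambda_0=(0,1)$ and $\Lambda_1=(1,2)$. An \emph{embedding} $\iota$ of a finite set $D=\{z_1<\cdots<z_r\}\subset\Lambda_0\cup\Lambda_1$ is given by integers $2\le i_1<\cdots<i_r$. It sends $z_l\in\Lambda_\vartheta$ to $\gamma_\vartheta(1-1/i_l)$. Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers. For a bounded function $F$ of the embedding, put
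\[
\Lim F=\lim_{i_1\to\mathcal U}\cdots\lim_{i_r\to\mathcal U}F(\iota).
\]
This operation is linear and monotone, and it preserves constants. Its value does not change if we add points to $D$ on whose images $F$ does not depend.

Fix $t\in\Lambda_0^N\times\Lambda_1^N$ with distinct entries. For a finite $D$ containing these entries, run the test on the offline data $\iota(t)$. Record the labels $g(\iota(z))$ for $z\in D$, and the strings in $R$ of length at most $n$. The record has finitely many possible values, so applying $\Lim$ to their probabilities gives a probability distribution. These distributions are consistent in $D$ and $n$. By Kolmogorov's extension theorem, they define a random rule $R$ and random labels $(G_z)$.

By construction, the law of $(R,G_{z_1},\ldots,G_{z_r})$ depends only on the relative order of the $z_l$ and the entries of $t$, and on which $\Lambda_\vartheta$ contains each of them. Because of the shuffle, it does not depend on the order in which each offline sample is listed.

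\paragraph{Step 3: One label distribution for each gap.}
The entries of $t$ cut each $\Lambda_\vartheta$ into gaps numbered $j=0,\ldots,N$. Choose an increasing sequence of points in each gap. The joint law of $R$ and the $2N+2$ resulting label sequences is unchanged when one sequence is replaced by a subsequence. Apply Fact~\ref{fact:RN} to each sequence, with $\zeta$ consisting of $R$ and all the other sequences. This gives limiting empirical pmfs $\bp_{\vartheta,j}$. Set
\[
\xi=\big(R,(\bp_{\vartheta,j})_{\vartheta,j}\big).
\]
Given $\xi$ and the other sequences, each sequence is i.i.d.\ with its own pmf. Hence all these labels are independent given $\xi$.

By order invariance, the law of $\xi$ does not depend on $t$. Moreover, for any finitely many distinct points outside $t$, the joint law of $R$ and their labels is obtained by drawing $\xi$ and then drawing each label independently from the pmf of its gap.

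\paragraph{Step 4: Transferring the level and the power.}
Fix $\vartheta\in\{0,1\}$ and a pmf $\lambda=(\lambda_0,\ldots,\lambda_{k-1})$ with $\lambda_0>0$. Place an equally spaced grid of $M$ points in each of $\Lambda_0$ and $\Lambda_1$. Place a cluster of $M$ further points in each of the $M+1$ intervals into which the grid cuts $\Lambda_{1-\vartheta}$. Draw $k-1$ of these clusters independently and uniformly.

Let $Q_{1-\vartheta}$ be uniform on the grid in $\Lambda_{1-\vartheta}$. Let $Q_\vartheta$ spread mass $\lambda_0$ uniformly over the grid in $\Lambda_\vartheta$, and mass $\lambda_l$ uniformly over the $l$th chosen cluster. Since $k-1\le q$, Step~1 shows that every embedding maps $(Q_0,Q_1)$ into $\Pfin$. Draw the stream from $Q_\vartheta$. For every embedding, we then have $\PP(\tau\le n)\le\alpha$ if $\vartheta=0$, and $\PP(\tau>n)\le\beta_n$ if $\vartheta=1$.

Each of these probabilities is a finite weighted sum over the offline data $t$ and the first $n$ stream points. Keep only the terms in which $t$ lies in the grids and all $2N+n$ points are distinct. Their total weight is $\lambda_0^N-O(1/M)$. Apply $\Lim$, evaluate each term by Step~3, and average over the clusters.

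Now let $M\to\infty$. Given that $t$ lies in the grids, the gap lengths in $\Lambda_\vartheta$ converge in law to a vector $w=(w_0,\ldots,w_N)$ that is uniform on the simplex. Each chosen cluster lies in a single gap of $\Lambda_{1-\vartheta}$. The indices of these gaps converge in law to $J=(J_1,\ldots,J_{k-1})$, the indices of the gaps into which $k-1$ new uniform points fall among $N$ uniform points. The variables $w,J,\xi$ are independent. Given them, the stream labels are in the limit i.i.d.\ with pmf
\[
\bar\bp_\vartheta=\lambda_0\sum_{j=0}^Nw_j\,\bp_{\vartheta,j}+\sum_{l=1}^{k-1}\lambda_l\,\bp_{1-\vartheta,J_l}.
\]
Since $\st_n(R,\cdot)$ is bounded and continuous, we obtain $\lambda_0^N\EE[\st_n(R,\bar\bp_0)]\le\alpha$ and $\lambda_0^N\EE[1-\st_n(R,\bar\bp_1)]\le\beta_n$. Letting $n\to\infty$ gives, for every $\lambda$ with $\lambda_0>0$,
\begin{equation}\label{eq:limit}
\lambda_0^N\,\EE[\st(R,\bar\bp_0)]\le\alpha\qquad\text{and}\qquad\st(R,\bar\bp_1)=1\ \text{ almost surely}.
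\end{equation}

Every value of $J$ has positive probability. Also, all interleavings of the $k-1$ new points with the $N$ old ones are equally likely. So the multiset $\{J_1,\ldots,J_{k-1}\}$ is uniform over its $\binom{N+k-1}{k-1}$ possible values.

\paragraph{Step 5: The alternative imitates the null.}
Let $\mathcal K$ be the convex hull of all the $\bp_{\vartheta,j}$, and let $e\le k-1$ be its dimension. Null sets in $\mathcal K$ refer to $e$-dimensional Lebesgue measure, which is a point mass if $e=0$. The map $(\lambda,w)\mapsto(\lambda_0w,\lambda_1,\ldots,\lambda_{k-1})$ is a diffeomorphism from a product of open simplices onto an open simplex. For fixed $\xi$ and $J$, the vector $\bar\bp_\vartheta$ is an affine function of this image, and its range is dense in
\[
\mathcal K_\vartheta(J)=\conv\big(\{\bp_{\vartheta,j}\}_j\cup\{\bp_{1-\vartheta,J_l}\}_l\big).
\]
So if $\mathcal K_\vartheta(J)$ has dimension $e$, Lebesgue measure on $(\lambda,w)$ is pushed forward to a measure equivalent to Lebesgue measure on $\mathcal K_\vartheta(J)$.

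By \eqref{eq:limit} and Fubini's theorem, for almost every $\xi$ we have $\st(R,\cdot)=1$ almost everywhere on each $e$-dimensional set $\mathcal K_1(J)$. The finitely many sets $\mathcal K_1(J)$ cover $\mathcal K$. This is clear if $e=0$. If $e\ge1$, every point of $\mathcal K$ lies on a segment from $\bp_{1,0}$ to a point of a proper face. By Carath\'eodory's theorem, the latter point is a convex combination of at most $e\le k-1$ of the vectors $\bp_{\vartheta,j}$, which proves the covering. The sets $\mathcal K_1(J)$ of lower dimension are null. Hence, for almost every $\xi$,
\begin{equation}\label{eq:ae}
\st(R,\bp)=1\quad\text{for almost every }\bp\in\mathcal K.
\end{equation}

Given $\xi$, choose a set $J^*$ of at most $k-1$ indices such that the vectors $\bp_{0,j}$, $0\le j\le N$, and $\bp_{1,j}$, $j\in J^*$, affinely span $\aff\mathcal K$. Since $J$ is independent of $\xi$, its entries include all of $J^*$ with probability at least $\binom{N+k-1}{k-1}^{-1}$. On that event $\mathcal K_0(J)$ has dimension $e$, and \eqref{eq:ae} gives $\st(R,\bar\bp_0)=1$ for almost every $(\lambda,w)$. By Fubini's theorem and \eqref{eq:limit},
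\[
\alpha\ge\lambda_0^N\binom{N+k-1}{k-1}^{-1}\qquad\text{for almost every }\lambda.
\]
Letting $\lambda_0\to1$ proves \eqref{eq:goal}.

\end{document}
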